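\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{The first correction to the graph limit for the variance of irreversible Langevin samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos showed that, when a Langevin sampler is perturbed by a motion of speed $1/\epsilon$ along the level sets of the potential, its asymptotic variance converges to that of a diffusion on a graph. We compute the next term. In dimension $d\geq3$, with the regularizing noise of their model, it has order $\epsilon^{2/(d+2)}$, so the convergence deteriorates with the dimension. Its coefficient is a sum of squares, one for each branching vertex of the graph, weighted by means of a capacity on the hyperboloid of the Hessian. In dimension two, without regularizing noise, the exponent is $1/2$ and the weights are given in closed form in terms of $\zeta(1/2)$. The expansion is uniform over square integrable observables and holds in operator norm for the solution of the Poisson equation. We also show that no smooth perturbation preserving volume and level sets approaches the graph variance faster than $\epsilon^{4/(d+4)}$ when $d\ge3$ and the above sum is nonzero.
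\end{abstract}
\maketitle

\section{Introduction}

A standard way to compute the mean of an observable $f$ under a Gibbs measure
\[
\pi(dx)=\rho(x)\,dx,\qquad \rho=Z^{-1}e^{-U/\beta},
\]
is to average $f$ along a trajectory of an ergodic diffusion. The accuracy of this estimator is measured by its asymptotic variance. The reversible choice is
\[
dX_t=-\nabla U(X_t)\,dt+\sqrt{2\beta}\,dW_t .
\]
An additional drift $\epsilon^{-1}C$ with $\dv C=0$ and $C\cdot\nabla U=0$ leaves $\pi$ invariant and can only decrease the asymptotic variance $\sigma_f^2(\epsilon)$; see \cite{DLP,HNW,RS}.

The limit $\epsilon\to0$ is well understood. Hwang, Normand and Wu \cite{HNW} express it through a projection; see also \cite{DLP}. Rey-Bellet and Spiliopoulos \cite{RS} identify it, by the averaging principle of \cite{FWeb,FW}, with the asymptotic variance of a diffusion on the graph of connected components of level sets of $U$. For $d\geq3$ they add a fast noise tangent to the level sets, unless the flow of $C$ is uniquely ergodic on each component. Related approaches to this averaging principle are in \cite{BvR,Fr,FH}. These results give no rate. The quantitative theory of effective dynamics \cite{LLS,LZ} rests on a uniform Poincar\'e inequality on level sets, and this inequality fails where the graph branches.

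In dimension two, separatrices are known to carry boundary layers of width $\sqrt\epsilon$. For cellular flows this goes back to Childress \cite{Ch}, and Soward \cite{So} solved the layer equation by the Wiener--Hopf method. Rigorous treatments of such layers include \cite{NPR,Sow}. Mel'nikov and Meshkov \cite{MM} used the Wiener--Hopf method in their formal solution of Kramers' escape problem.

Our purpose is to determine how far the sampler is from its graph limit. We prove that
\[
\sigma_f^2(\epsilon)=\sigma^2_{f,\cG}+K_f\,\epsilon^{2/(d+2)}+o\big(\epsilon^{2/(d+2)}\big),
\]
where $\sigma^2_{f,\cG}$ is the variance on the graph, and we give a formula for $K_f\ge0$. Only branching vertices contribute. At height $z$ above a saddle where two wells merge, the level set consists of two pieces joined by a neck of radius $\sqrt z$. For $d\ge3$ the fast motion exchanges mass through this neck at a rate of order $z^{(d-2)/2}/\epsilon$. The slow noise changes the height by $z$ in time $z^2$. The wells therefore remain separated up to the height $\epsilon^{2/(d+2)}$. To our knowledge, neither this exponent for $d\geq 3$ nor the coefficient $K_f$ in any dimension appears in the literature.

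Section \ref{S:main} contains the assumptions and the theorems. In Section \ref{S:avg} we compute the error made by averaging and reduce the main theorem to an estimate at each vertex. This estimate is proved in Section \ref{S:high} for $d\geq3$ and in Section \ref{S:two} for $d=2$.

\section{Statement of the problem and main results}\label{S:main}

Let $E$ be a compact connected Riemannian manifold without boundary, of dimension $d\geq2$, and oriented if $d=2$. We study the diffusion $X^\epsilon$ with generator
\[
\cL_\epsilon=\cL_0+\frac1\epsilon\big(C\cdot\nabla+\dv(a\nabla)\big),\qquad \cL_0=\beta\Delta-\nabla U\cdot\nabla .
\]
This is the model of \cite{RS}, where $a$ is written as $\frac\kappa2\sigma\sigma^T$. We always assume the following.

\begin{condition}\label{C:1}
$U$, $C$ and $a$ are smooth. The critical points $x_j$ of $U$ are nondegenerate, and each component of a level set contains at most one of them. The matrix $a$ is symmetric and nonnegative, and $\dv C=0$, $C\cdot\nabla U=0$, $a\nabla U=0$.
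\end{condition}

Nondegeneracy forces $C(x_j)=0$ and $a(x_j)=0$. Since $a\geq0$, it follows that $|C|\lesssim|\nabla U|$ and $|a|\lesssim|\nabla U|^2$. For the expansion we also need the fast motion to explore the level sets.

\begin{condition}\label{C:2}
One of the following holds.
\begin{itemize}
\item[(A)] $d\geq3$, and for some $k_0>0$ we have $a\xi\cdot\xi\geq k_0|\nabla U|^2|\xi|^2$ whenever $\xi\perp\nabla U$.
\item[(B)] $d=2$, $a=0$ and $C=\omega\nabla^\perp U$ with $\omega$ smooth and positive.
\end{itemize}
\end{condition}

Case (A) is the ellipticity assumed for the regularizing noise in \cite{RS}. An example is $a=|\nabla U|^2I-\nabla U\otimes\nabla U$, with any admissible $C$. In case (B), $\omega$ is constant on each level component because $\dv C=0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\pi)$, and $L^2_0$ for the functions of mean zero. For $f\in L^2_0$ and the stationary process,
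\[
\sigma^2_f(\epsilon)=\lim_{t\to\infty}t\operatorname{Var}\Big(\frac1t\int_0^tf(X^\epsilon_s)\,ds\Big)=2\langle f,G_\epsilon f\rangle,\qquad G_\epsilon=(-\cL_\epsilon)^{-1}\ \text{on }L^2_0 .
\]

Let $\cG$ be the graph of level components of $U$ and $Q:E\to\cG$ the projection. Each edge $I_i$ is parametrized by the value $z$ of $U$, and $\gamma_i(z)$ is the corresponding component. With $d\mathsf s$ the surface measure, put $dm_z=\rho\,d\mathsf s/|\nabla U|$, so that $d\pi=dm_z\,dz$. On $I_i$ define
\[
T(z)=m_z(\gamma_i(z)),\qquad A(z)=\beta\int_{\gamma_i(z)}|\nabla U|^2dm_z,\qquad \widehat f(z)=\frac1{T(z)}\int_{\gamma_i(z)}f\,dm_z .
\]
We identify a function on $\cG$ with its composition with $Q$.

The limiting diffusion $Y$ has generator $\cL^Yg=T^{-1}(Ag')'$ on the edges. At a vertex of degree at least two, $g$ is continuous and the outgoing fluxes $Ag'$ sum to zero. Equivalently, $Y$ is associated with the closure in $L^2(T\,dz)$ of the form $\sum_i\int_{I_i}A(g')^2dz$ on Lipschitz functions; see \cite{BvR}. Let $G_0f=(-\cL^Y)^{-1}\widehat f$. The asymptotic variance of $\widehat f$ along $Y$ is
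\[
\sigma^2_{f,\cG}=2\langle f,G_0f\rangle .
\]
The main theorem of \cite{RS} states that $\sigma_f^2(\epsilon)\to\sigma^2_{f,\cG}$ for $f\in\mathcal C^{2+\alpha}(E)$. Our proofs do not use it.

Suppose $x_j$ is not an extremum, and let $\Sigma_j$ be its level component. Then $\Sigma_j\setminus\{x_j\}$ has one or two components. If it has one, the vertex has degree two. If it has two, $\Sigma_{j1}$ and $\Sigma_{j2}$, we call the vertex \emph{branching} and write $j\in\mathcal B$. In that case two edges, the \emph{branches}, lie on one side of the critical value, and their level sets tend to $\Sigma_{j1}$ and $\Sigma_{j2}$. A third edge, the \emph{trunk}, lies on the other side. For $d=2$ every saddle is branching. For $d\geq3$ a branching point has index $1$ or $d-1$.

Near a vertex we use the coordinate $z=\pm(U-U(x_j))$. If $j\in\mathcal B$, we choose the sign so that $z<0$ on the branches, and we set
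\[
A_{jk}=\beta\int_{\Sigma_{jk}}|\nabla U|\rho\,d\mathsf s,\qquad \bar A_j=\frac{A_{j1}A_{j2}}{A_{j1}+A_{j2}},\qquad D_j(f)=g_2'(0-)-g_1'(0-).
\]
Here $g_k$ is the restriction of $G_0f$ to the $k$th branch. The $D_j$ are bounded, linearly independent functionals on $L^2_0$ (Lemma \ref{L:res}). If $\Sigma_j$ cuts off two disjoint wells $\Omega_1,\Omega_2$ along the branches, integration of the equation on the graph gives
\[
D_j(f)=\frac1{A_{j1}}\int_{\Omega_1}f\,d\pi-\frac1{A_{j2}}\int_{\Omega_2}f\,d\pi .
\]

In case (A) we need one more quantity. On the tangent space at $x_j$, $j\in\mathcal B$, let $q$ be the quadratic part of $z$, $C_0$ the linear part of $C$, and $a_0$ the quadratic part of $a$. The hyperboloid $\cH=\{q=1\}$ is connected and has two ends. Give it the measure $dm_\infty=\rho(x_j)\,d\mathsf s/|\nabla q|$. Let $h_*$ solve $\dv(a_0\nabla h_*)=C_0\cdot\nabla h_*$ on $\cH$, with values $0$ and $1$ at the two ends in the sense of Lemma \ref{L:cap}. The \emph{capacity} of the neck is
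\begin{equation}\label{E:cap}
c_j=\int_{\cH}a_0\nabla h_*\cdot\nabla h_*\,dm_\infty\in(0,\infty).
\end{equation}

\begin{theorem}\label{T:main}
Assume Conditions \ref{C:1} and \ref{C:2}, and put $\nu=2/(d+2)$. As $\epsilon\downarrow0$, uniformly over $f_1,f_2$ in the unit ball of $L^2_0$,
\begin{equation}\label{E:op}
\langle f_2,G_\epsilon f_1\rangle=\langle f_2,G_0f_1\rangle+\epsilon^\nu\sum_{j\in\mathcal B}\lambda_j\bar A_jD_j(f_1)D_j(f_2)+o(\epsilon^\nu).
\end{equation}
In particular,
\begin{equation}\label{E:var}
\sigma^2_f(\epsilon)=\sigma^2_{f,\cG}+2\epsilon^{2/(d+2)}\sum_{j\in\mathcal B}\lambda_j\bar A_jD_j(f)^2+o\big(\epsilon^{2/(d+2)}\big)\|f\|^2 .
\end{equation}
The constants $\lambda_j$ are positive. In case {\rm(A)},
\begin{equation}\label{E:lamA}
\lambda_j=\nu^{1-2\nu}\,\frac{\Gamma(\nu)}{\Gamma(1-\nu)}\Big(\frac{\bar A_j}{c_j}\Big)^{\nu}.
\end{equation}
In case {\rm(B)}, with $\zeta$ the Riemann zeta function,
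\begin{equation}\label{E:lamB}
\lambda_j=\frac{|\zeta(1/2)|}{\Gamma(1/2)}\Big(\sqrt{b_{1}}+\sqrt{b_{2}}-\sqrt{b_{1}+b_{2}}\Big),\qquad b_{k}=\frac{\beta}{\omega(x_j)}\int_{\Sigma_{jk}}|\nabla U|\,d\mathsf s .
\end{equation}
\end{theorem}

If the graph branches, the rate $\epsilon^{2/(d+2)}$ is therefore exact for every $f$ outside a closed subspace of codimension $|\mathcal B|$. For such $f$, an excess variance $\eta$ requires a speed $1/\epsilon$ of order $\eta^{-(d+2)/2}$. The next theorem shows that the deterioration with the dimension cannot be avoided by another choice of $C$ and $a$. It allows $a=0$.

\begin{theorem}\label{T:low}
Let $d\geq3$ and assume only Condition \ref{C:1}. There is $c>0$ such that, for every $f\in L^2_0$,
\[
\liminf_{\epsilon\downarrow0}\ \epsilon^{-4/(d+4)}\big(\sigma_f^2(\epsilon)-\sigma^2_{f,\cG}\big)\geq c\sum_{j\in\mathcal B}D_j(f)^2 .
\]
\end{theorem}

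\begin{remark}\rm
Formula \eqref{E:op} is an expansion in operator norm, so first order perturbation theory applies to it. Let $\mu>0$ be a simple eigenvalue of $-\cL^Y$ with normalized eigenfunction $\phi$. Then $-\cL_\epsilon$ has an eigenvalue
\[
\mu-\epsilon^\nu\mu^2\sum_{j\in\mathcal B}\lambda_j\bar A_jD_j(\phi)^2+o(\epsilon^\nu).
\]
\end{remark}

\begin{remark}\rm
The combination of square roots in \eqref{E:lamB} also occurs in the low friction expansion of the formal double well escape rate of \cite{MM}, and the Wiener--Hopf kernel of Section \ref{S:two} is a counterpart of the one used there. The appearance of $\zeta(1/2)$ is familiar from overshoot corrections for Gaussian random walks \cite{Si}.
\end{remark}

\begin{remark}\rm
We take the coefficients smooth, whereas \cite{RS} allows H\"older classes. On the other hand, we need no regularity of $f$ and no smallness of the regularizing noise. Two further cases of \cite{RS} are not covered by Theorem \ref{T:main}. One is $d=2$ with $a\neq0$, where the noise is not needed for convergence. The other is $d\geq3$ with $a=0$, where we prove only Theorem \ref{T:low}. We do not claim that the exponent in that theorem is optimal.
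\end{remark}

\section{The averaging problem and its residual}\label{S:avg}

Constants implicit in $\lesssim$ and $\approx$ do not depend on $\epsilon$ or $f$. On $H^1(E)$ define
\[
\cE(u,v)=\beta\int\nabla u\cdot\nabla v\,d\pi,\quad S(u,v)=\int a\nabla u\cdot\nabla v\,d\pi,\quad B(u,v)=S(u,v)+\int u\,C\cdot\nabla v\,d\pi .
\]
Write $\cE(v)=\cE(v,v)$, $S(v)=S(v,v)=B(v,v)$ and $\|v\|_\epsilon^2=\cE(v)+\epsilon^{-1}S(v)$.

Let $H_\cG$ be the closure in $H^1(E)$ of the Lipschitz functions on $\cG$. On this space $\cE$ is the Dirichlet form of $Y$, and $B$ vanishes as soon as one of its arguments is in $H_\cG$. Fix $f\in L^2_0$ and set
\[
g=G_0f,\qquad w=G_\epsilon f-g,\qquad R_f(v)=\langle f,v\rangle-\cE(g,v).
\]
Then $R_f$ vanishes on $H_\cG$, $|R_f(v)|\lesssim\|f\|\cE(v)^{1/2}$, and
\begin{equation}\label{E:w}
\cE(w,v)+\epsilon^{-1}B(w,v)=R_f(v),\qquad v\in H^1(E).
\end{equation}
Taking $v\in H_\cG$ shows that $w$ is $\cE$-orthogonal to $H_\cG$. Consequently, for every $f_2\in L^2_0$,
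\begin{equation}\label{E:id}
\langle f_2,w\rangle=R_{f_2}(w),\qquad\text{and}\qquad \sigma_f^2(\epsilon)-\sigma^2_{f,\cG}=2R_f(w)=2\|w\|_\epsilon^2 .
\end{equation}

On an edge, let $\widetilde v(z)=\beta A(z)^{-1}\int_{\gamma_i(z)}v|\nabla U|^2dm_z$. The divergence theorem gives
\begin{equation}\label{E:der}
(A\widetilde v)'(z)=\int_{\gamma_i(z)}\big(\beta\nabla v\cdot\nabla z+v\,\cL_0z\big)\,dm_z .
\end{equation}
Thus $A\widetilde v\in W^{1,1}(I_i)$ for $v\in H^1(E)$. For $j\in\mathcal B$ we may therefore define a bounded functional on $H^1(E)$ by
\[
\ell_j(v)=\widetilde v_1(0-)-\widetilde v_2(0-),
\]
where the subscript indicates the branch. For smooth $v$, it is the difference of the averages of $v$ over $\Sigma_{j1}$ and $\Sigma_{j2}$ with respect to $|\nabla U|\,d\mathsf s$.

We also use the weight
\[
\Lambda(z)=\max_{\gamma_i(z)}|\nabla U|^2\Big/\widehat{|\nabla U|^2}(z)\geq1 .
\]
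The following bounds are read off in Morse coordinates. Near an extremum, $T\approx|z|^{d/2-1}$, $A\approx|z|^{d/2}$ and $\Lambda\approx1$. Away from the extrema, $A\approx1$ and $\Lambda\approx T$. The function $T$ is bounded if $d\geq3$, and is $O(1+|\log|z||)$ near saddles if $d=2$. In particular $\|\Lambda v\|\lesssim\|v\|_{H^1}$ in all dimensions.

\begin{lemma}\label{L:res}
The functionals $D_j$ are bounded and linearly independent on $L^2_0$. There is a function $r=r_f$ with $\widehat r=0$ and $\|r/\Lambda\|\lesssim\|f\|$ such that
\begin{equation}\label{E:res}
R_f(v)=\langle r,v\rangle+\sum_{j\in\mathcal B}\bar A_jD_j(f)\ell_j(v),\qquad v\in H^1(E).
\end{equation}
\end{lemma}

\begin{proof}
Since $R_f$ vanishes on Lipschitz functions on $\cG$, we have $(Ag')'=-T\widehat f$ on each edge. For the same reason the outgoing fluxes $Ag'$ sum to zero at every vertex, including those of degree one. Together with $\cE(g)\lesssim\|f\|^2$ this gives $|Ag'|\lesssim\|f\|$, so $D_j$ is bounded.

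Near an extremum use the variable $t=|\int_0^zT|\approx A$. Then $|g'|\lesssim t^{-1}\int_0^t|\widehat f|\,dt$. Hardy's inequality there, and the bound on $Ag'$ elsewhere, give $\|g'\|\lesssim\|f\|$. Hence $u=f+g'\cL_0U$ satisfies $\|u\|\lesssim\|f\|$. By \eqref{E:der}, $A'=T\widehat{\cL_0U}$, so $Ag''=-T\widehat u$. The function
\[
r=f+g'\cL_0U+\beta g''|\nabla U|^2=u-\frac{|\nabla U|^2}{\widehat{|\nabla U|^2}}\,\widehat u
\]
therefore has the stated properties.

For smooth $v$, \eqref{E:der} and an integration by parts on each edge give
\[
R_f(v)=\langle r,v\rangle-\sum_i\big[Ag'\widetilde v\big]_{\partial I_i}.
\]
The boundary terms vanish at vertices of degree one and cancel at vertices of degree two. At a branching vertex, label the trunk by $3$. Then $A_3=A_1+A_2$, $A_3\widetilde v_3=A_1\widetilde v_1+A_2\widetilde v_2$ and $A_3g_3'=A_1g_1'+A_2g_2'$. The contribution of this vertex to $R_f(v)$ is
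\[
A_1(g_3'-g_1')\widetilde v_1+A_2(g_3'-g_2')\widetilde v_2=\bar A_j(g_2'-g_1')(\widetilde v_1-\widetilde v_2).
\]
This proves \eqref{E:res} for smooth $v$, and the general case follows by density.

Finally, choose $g$ supported near the vertex $j$, zero on the trunk, and smooth on the closed branches with $g(0)=0$ and slopes $1/A_{j1}$ and $-1/A_{j2}$ at the vertex. Then $f=-\cL^Yg$ is bounded and has mean zero, and $D_j$ is the only one of the functionals that does not vanish on it.
\end{proof}

The next two sections prove the following statement. From now on $\delta=\epsilon^{2/(d+2)}$.

\begin{proposition}\label{P:key}
Under Conditions \ref{C:1} and \ref{C:2}, uniformly in $\|f\|\leq1$,
\[
\|\Lambda(w-\widehat w)\|=o(\delta),\qquad \ell_j(w)=\delta\lambda_jD_j(f)+o(\delta)\quad(j\in\mathcal B).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:main}]
Take $f=f_1$. By \eqref{E:id}, \eqref{E:res} and $\widehat{r_{f_2}}=0$,
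\[
\langle f_2,(G_\epsilon-G_0)f_1\rangle=\langle r_{f_2},w-\widehat w\rangle+\sum_{j\in\mathcal B}\bar A_jD_j(f_2)\ell_j(w).
\]
Now apply Proposition \ref{P:key}.
\end{proof}

For the second assertion of Proposition \ref{P:key} it suffices to prove the following. Take any sequence $\epsilon\to0$ and any $f=f_\epsilon$ with $\|f\|\le1$ and $D_j(f)\to D$. Then $\ell_j(w)/\delta\to\lambda_jD$ along a subsequence.

\section{Behavior of the asymptotic variance in dimension $d\geq3$}\label{S:high}

We assume (A), except in the proof of Theorem \ref{T:low}. Put $p=(d-2)/2$, so that $\epsilon=\delta^{p+2}$. The inequalities below are proved for smooth functions and extend to $H^1$ by density.

Fix a critical point $x_j$ that is not an extremum. Take Morse coordinates $y=(y',y'')$ in which $z=|y''|^2-|y'|^2$. Fix a small $r_0>0$ and then $z_0\ll r_0^2$. Let $N$ be the component of $\{|z|<z_0\}$ containing $x_j$, let $\Sigma(z)$ be its level sets, and put
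\[
S_z(v)=\int_{\Sigma(z)}a\nabla v\cdot\nabla v\,dm_z .
\]
The sphere $|y|=r_0$ is transversal to these level sets. Hence $N\setminus\{|y|<r_0\}$ is diffeomorphic to $(-z_0,z_0)\times K$, with first coordinate $z$, where $K=\Sigma_j\setminus\{|y|<r_0\}$. Let $\chi$ be a cutoff equal to one on $|y|\leq2r_0$ and supported in $|y|<3r_0$.

If $j\in\mathcal B$, then $y'=y_1$ is a scalar and $K$ has two components $K_1,K_2$. We orient $y_1$ so that it is positive on $K_1$ near $x_j$. Cutting along $\{y_1=0\}$ inside the ball divides $\Sigma(z)$ into halves $\Sigma^1(z)$ and $\Sigma^2(z)$, which are its components when $z<0$. Let $v_k(z)$ be the mean of $v$ over $\{z\}\times K_k$ with respect to a fixed smooth probability measure on $K_k$, and put $[v]=v_1-v_2$. Clearly
\begin{equation}\label{E:vk}
\int_{-z_0}^{z_0}|v_k'|^2dz\lesssim\cE(v).
\end{equation}

\begin{lemma}\label{L:poin}
For $j\in\mathcal B$ and $0<|z|<z_0$,
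\begin{equation}\label{E:half}
\int_{\Sigma^k(z)}|v-v_k(z)|^2dm_z\lesssim S_z(v),\qquad z_+^p\,[v](z)^2\lesssim S_z(v).
\end{equation}
Moreover,
\begin{equation}\label{E:glob}
\|v-\widehat v\|\lesssim\delta\|v\|_\epsilon,\qquad |[v](0)|\lesssim\delta^{1/2}\|v\|_\epsilon,\qquad |\ell_j(v)-[v](0)|\lesssim\epsilon^{1/4}\|v\|_\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
We begin with a Hardy inequality on the quadric $\{|y''|^2-|y'|^2=z\}$, where $y'\in\R^n$ and $1\le n\le d-1$. By symmetry take $z>0$. Write $y''=\varrho\vartheta$ with $\varrho^2=z+|y'|^2$ and $\vartheta\in S^{d-n-1}$. The Euclidean level measure is $dm=\frac12\varrho^{d-n-2}dy'\,d\vartheta$. With respect to it, the field $y'\cdot\nabla_{y'}$ has divergence
\[
n+(d-n-2)|y'|^2/\varrho^2\geq\min(n,d-2)\geq1 .
\]
For compactly supported $u$ we get $\int u^2dm\leq2\int|u|\,|y'\cdot\nabla_{y'}u|\,dm$. Hence, with $\nabla_\top$ the tangential gradient,
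\begin{equation}\label{E:hardy}
\int u^2\,dm\leq8\int|y|^2|\nabla_\top u|^2dm .
\end{equation}
If $n=1$, the field vanishes on $y_1=0$, so \eqref{E:hardy} holds on each half $\pm y_1>0$. If $n=d-1$, it holds on each sheet.

By (A), $a\nabla u\cdot\nabla u\approx|y|^2|\nabla_\top u|^2$ in the chart. The first bound in \eqref{E:half} follows from the ordinary Poincar\'e inequality on $\{z\}\times K_k$ and from \eqref{E:hardy} applied to $\chi(v-v_k(z))$.

For $z>0$, the neck $\Sigma(z)\cap\{|y_1|\leq\sqrt z\}$ is a dilate of a fixed compact connected manifold. By scaling, the integral of $|v-c|^2$ over it is $\lesssim S_z(v)$ for some constant $c$. Each half of the neck has measure $\approx z^p$. The first bound in \eqref{E:half} now gives $z^p|v_k-c|^2\lesssim S_z(v)$, which proves the second.

It follows that
\begin{equation}\label{E:1d}
\int_{-z_0}^{z_0}\Big(([v]')^2+\epsilon^{-1}z_+^p[v]^2\Big)dz\lesssim\|v\|_\epsilon^2 .
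\end{equation}
In particular $\int_\delta^{z_0}[v]^2dz\lesssim\delta^2\|v\|_\epsilon^2$. Comparing with a suitable point of $(\delta,2\delta)$ gives $[v]^2\lesssim\delta\|v\|_\epsilon^2$ on $[0,\delta]$. This proves the second bound in \eqref{E:glob}, and also $\int_0^{z_0}[v]^2dz\lesssim\delta^2\|v\|^2_\epsilon$.

Outside the trunk regions $N\cap\{z>0\}$ of the branching vertices, we have the uniform inequality
\[
\int_{\gamma_i(z)}|v-\widehat v|^2dm_z\lesssim\int_{\gamma_i(z)} a\nabla v\cdot\nabla v\,dm_z .
\]
Away from the vertices it follows by compactness, and near extrema by scaling. On the branches, and near vertices of degree two (where $K$ is connected), it follows from the argument above. In a trunk region, \eqref{E:half} gives the same inequality with the extra term $[v]^2$ on the right. Integration in $z$ yields
\[
\|v-\widehat v\|^2\lesssim S(v)+\delta^2\|v\|_\epsilon^2\lesssim\delta^2\|v\|_\epsilon^2 .
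\]

Finally, on the $k$th branch let $F=A(\widetilde v-v_k)$. By \eqref{E:half}, $\int_{-z_0}^0F^2\lesssim S(v)$. Apply \eqref{E:der} to $v-v_k(z)$ and use \eqref{E:vk}, \eqref{E:half} and $S\lesssim\cE$. This gives $\int_{-z_0}^0(F')^2\lesssim\cE(v)$. Therefore
\[
F(0-)^2\lesssim S(v)^{1/2}\cE(v)^{1/2}\leq\epsilon^{1/2}\|v\|_\epsilon^2,
\]
which is the last bound in \eqref{E:glob}.
\end{proof}

We now fix $j\in\mathcal B$ and construct test functions adapted to the neck. The use of an adjoint local solution follows Tartar's method of oscillating test functions \cite{Ta}. In the Morse chart, $\cH=\{|y''|^2-y_1^2=1\}$. The field $C_0$ is tangent to $\cH$ and preserves $m_\infty$, and $a_0\nabla v\cdot\nabla v\approx|y|^2|\nabla_\top v|^2$ on $\cH$. Define
\[
B_\infty(v,h)=\int_\cH(a_0\nabla v\cdot\nabla h+v\,C_0\cdot\nabla h)\,dm_\infty,\qquad S_\infty(v)=\int_\cH a_0\nabla v\cdot\nabla v\,dm_\infty .
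\]
Let $B_z$ be the same bilinear form on $\Sigma(z)$, with $a,C,m_z$ in place of $a_0,C_0,m_\infty$. Let $V_0$ be the completion of $C_c^\infty(\cH)$ in the norm $S_\infty^{1/2}$. By \eqref{E:hardy}, $V_0$ embeds in $L^2(m_\infty)$.

Fix a smooth function $h_0=h_0(y_1)$ equal to $0$ for $y_1\leq-1$ and to $1$ for $y_1\geq1$, with $h_0'$ even. Given $h\in h_0+C_c^\infty(\cH)$, define $h^\sharp$ on the part of $N$ where $|z|$ is small as follows. It equals $h(y/\sqrt z)$ at points of the chart with $z>0$, and the indicator of the halves $\Sigma^1(z)$ elsewhere. This function is bounded, and smooth away from $x_j$. Its gradient is supported in a set $\{z>0,\ |y|\leq R\sqrt z\}$, and $|\nabla h^\sharp|\lesssim_h1/|y|$ by homogeneity. Since $d\geq3$, $h^\sharp$ belongs to $H^1$.

\begin{lemma}\label{L:cap}
There is a unique $h_*\in h_0+V_0$ with $B_\infty(v,h_*)=0$ for all $v\in V_0$, and $c_j=S_\infty(h_*)$ is positive. For every $\eta>0$ there is $h\in h_0+C_c^\infty(\cH)$ such that, for all sufficiently small $z>0$ and all $v$,
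\begin{equation}\label{E:neck}
\big|B_z(v,h^\sharp)-c_jz^p[v](z)\big|\leq\eta\,z^{p/2}S_z(v)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{E:hardy} and $|C_0|\lesssim|y|$, we have $|B_\infty(v,h)|\lesssim S_\infty(v)^{1/2}S_\infty(h)^{1/2}$ for $v\in V_0$. Also $B_\infty(v,v)=S_\infty(v)$ on $V_0$. The Lax--Milgram lemma gives $h_*$. Both ends of $\cH$ have infinite measure and $h_*-h_0\in L^2$, so $h_*$ is not constant. Thus $c_j>0$.

Choose $h_n\in h_0+C_c^\infty$ with $S_\infty(h_n-h_*)\to0$. Then
\[
|B_\infty(u,h_n)|\leq\eta_nS_\infty(u)^{1/2}\quad(u\in V_0),\qquad\eta_n\to0 .
\]
The function $C_0\cdot\nabla h_0$ is odd under $y\mapsto-y$, so its integral is zero. As $h_n^2-h_0$ has compact support, we also have $\int C_0\cdot\nabla(h_n^2)\,dm_\infty=0$. Hence
\[
B_\infty(h_0,h_n)=S_\infty(h_n)-B_\infty(h_n-h_0,h_n)\longrightarrow c_j .
\]

Since $C$ preserves $m_z$, $B_z(1,h_n^\sharp)=0$. We may therefore assume that $v_2(z)=0$. Put $u=v-[v](z)h_0^\sharp$ on $\Sigma(z)$. By \eqref{E:half} and $S_z(h_0^\sharp)\lesssim z^p$, we have $\int u^2dm_z+S_z(u)\lesssim S_z(v)$. The function $u_z(y)=(\chi u)(\sqrt z\,y)$ belongs to $V_0$ and satisfies
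\[
[v](z)^2+S_\infty(u_z)\lesssim z^{-p}S_z(v),
\]
with a constant independent of $n$.

For small $z$, we have $v(\sqrt z\,y)=[v](z)h_0(y)+u_z(y)$ on the compact support of $\nabla h_n$. On that set the rescaled coefficients of $z^{-p}B_z$ differ from those of $B_\infty$ by $O_n(\sqrt z)$. Therefore
\[
\big|z^{-p}B_z(v,h_n^\sharp)-c_j[v](z)\big|\leq\big(\eta_n+|B_\infty(h_0,h_n)-c_j|+O_n(\sqrt z)\big)\big(|[v](z)|+S_\infty(u_z)^{1/2}\big).
\]
Take $n$ large and then $z$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:key} in case {\rm(A)}]
Since $d\geq3$, we have $\epsilon^{1/4}=o(\delta^{1/2})$. By \eqref{E:id}, \eqref{E:res} and \eqref{E:glob}, $\|w\|_\epsilon^2=R_f(w)\lesssim\delta^{1/2}\|w\|_\epsilon$. Thus
\begin{equation}\label{E:apriori}
\cE(w)\lesssim\delta,\qquad S(w)\lesssim\epsilon\delta,\qquad\|w-\widehat w\|\lesssim\delta^{3/2},\qquad\ell_j(w)=[w](0)+o(\delta).
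\end{equation}
As $\Lambda$ is bounded, the first assertion follows.

Set $M_\epsilon(s)=[w](\delta s)/\delta$. By \eqref{E:1d}, $\int((M_\epsilon')^2+s_+^pM_\epsilon^2)\,ds\lesssim1$. Along a subsequence, $M_\epsilon$ converges locally uniformly and weakly in $H^1_{\rm loc}(\R)$ to a function $M$ with $M'\in L^2$ and $s_+^{p/2}M\in L^2$. We must show that $M(0)=\lambda_jD$.

Fix $\psi\in C_c^\infty(\R)$ and $\eta>0$, and take $h$ from Lemma \ref{L:cap}. Put
\[
H_1=h^\sharp,\qquad H_2=1-h^\sharp,\qquad\alpha_1=\bar A_j/A_{j1},\qquad\alpha_2=-\bar A_j/A_{j2},
\]
so that $\alpha_1-\alpha_2=1$. We test \eqref{E:w} with
\begin{equation}\label{E:phi}
\varphi=\psi(z/\delta)(\alpha_1H_1+\alpha_2H_2)=\psi(z/\delta)(h^\sharp+\alpha_2),
\end{equation}
extended by zero outside $N$. Its support has measure $O(\delta)$, and $\ell_j(\varphi)=\psi(0)$. Hence $R_f(\varphi)\to\bar A_jD\psi(0)$.

\emph{The slow term.} We have
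\[
\cE(w,\varphi)=\beta\int\psi(z/\delta)\nabla w\cdot\nabla h^\sharp d\pi+\sum_{k=1}^2\frac{\alpha_k\beta}{\delta}\int\psi'(z/\delta)H_k\nabla w\cdot\nabla z\,d\pi .
\]
The first integral is $O(\sqrt\delta)$. In the $k$th term of the sum write $w=w_k(z)+u_k$.

The part of $\operatorname{supp}H_k\cap\Sigma(z)$ outside $\Sigma^k(z)$ has measure $O(z_+^p)$. By \eqref{E:half} and \eqref{E:apriori}, the integral of $u_k^2$ over $\operatorname{supp}H_k$ is therefore $O(\epsilon\delta)$. Integrate by parts and use that $\nabla H_k\cdot\nabla z$ is bounded. The contribution of $u_k$ is then
\[
O\big(\delta^{-2}\cdot\delta^{1/2}\cdot(\epsilon\delta)^{1/2}\big)=O(\delta^{p/2}).
\]
For the contribution of $w_k$, note that $\beta\int_{\Sigma(z)}H_k|\nabla z|^2dm_z\to A_{jk}$ as $z\to0$. Also $\delta^{-1}\int|\psi'(z/\delta)w_k'|\,dz$ is bounded, by \eqref{E:vk} and \eqref{E:apriori}. We conclude that
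\[
\cE(w,\varphi)=\bar A_j\int M_\epsilon'\psi'\,ds+o(1).
\]

\emph{The fast term.} The fast operator does not differentiate functions of $z$, so $B(w,\varphi)=\int_0^{z_0}\psi(z/\delta)B_z(w,h^\sharp)\,dz$. By \eqref{E:neck}, the Cauchy--Schwarz inequality and \eqref{E:apriori},
\[
\Big|\epsilon^{-1}B(w,\varphi)-c_j\int s_+^pM_\epsilon\psi\,ds\Big|\lesssim_\psi\eta\,\epsilon^{-1}\delta^{(p+1)/2}(\epsilon\delta)^{1/2}=\eta ,
\]
with a constant independent of $h$.

Letting $\epsilon\to0$ and then $\eta\to0$, we obtain
\[
\bar A_j\int M'\psi'\,ds+c_j\int s_+^pM\psi\,ds=\bar A_jD\psi(0).
\]
Since $M'\in L^2$, $M$ is constant for $s<0$, and hence $M'(0+)=-D$. For $s>0$ we have $M''=\varkappa s^pM$ with $\varkappa=c_j/\bar A_j$. Recall that $p+2=1/\nu$. The solutions with $s^{p/2}M\in L^2$ are the multiples of $\sqrt s\,K_\nu(2\nu\sqrt\varkappa\,s^{1/(2\nu)})$, where $K_\nu$ is the modified Bessel function. Its expansion at zero shows that $M$ is proportional to
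\[
\Gamma(\nu)-\nu^{2\nu-1}\Gamma(1-\nu)\varkappa^\nu s+o(s).
\]
Therefore $M(0)=\lambda_jD$, with $\lambda_j$ as in \eqref{E:lamA}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:low}]
Section \ref{S:avg} up to Lemma \ref{L:res}, and the construction of $h^\sharp$, use only Condition \ref{C:1}. Fix $j\in\mathcal B$. Define $\varphi$ by \eqref{E:phi} with $h=h_0$ and $\psi(0)=1$, but with $\delta$ replaced by $\eta=\epsilon^{4/(d+4)}$. Then
\[
R_f(\varphi)\to\bar A_jD_j(f),\qquad\cE(\varphi)\lesssim\eta^{-1}.
\]
The functions $C\cdot\nabla\varphi$ and $a\nabla\varphi\cdot\nabla\varphi$ are bounded and supported in a ball of radius $O(\sqrt\eta)$. Hence $\epsilon^{-1}S(\varphi)\lesssim\eta^{d/4-1}\leq\eta^{-1}$. By the Sobolev inequality for the mean zero function $w$,
\[
\epsilon^{-1}\Big|\int w\,C\cdot\nabla\varphi\,d\pi\Big|\leq\epsilon^{-1}\|w\|_{L^{2d/(d-2)}}\|C\cdot\nabla\varphi\|_{L^{2d/(d+2)}}\lesssim\epsilon^{-1}\eta^{(d+2)/4}\|w\|_\epsilon=\eta^{-1/2}\|w\|_\epsilon .
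\]
So \eqref{E:w} gives $|R_f(\varphi)|\lesssim\eta^{-1/2}\|w\|_\epsilon$. Square this, use \eqref{E:id}, and sum over $j$.
\end{proof}

\section{Behavior of the asymptotic variance in dimension two}\label{S:two}

We assume (B), so that $\delta=\sqrt\epsilon$. Fix a saddle $x_j$, define $N$ as in Section \ref{S:high}, and write $\rho_j=\rho(x_j)$ and $\omega_j=\omega(x_j)$. With $b_1,b_2$ as in \eqref{E:lamB}, put $b_3=b_1+b_2$ and $\bar b=b_1b_2/b_3$. Then $\bar A_j=\rho_j\omega_j\bar b$.

We first introduce coordinates on $N$. Parametrize the loop $\Sigma_{jk}$ by $\theta\in(0,b_k)$, increasing in the direction of $-C$, with $d\theta=\beta\omega_j^{-1}|\nabla U|\,d\mathsf s$. Take Morse coordinates with $z=y_2^2-y_1^2$, and an auxiliary metric that is Euclidean in these coordinates near $x_j$. Extend $\theta$ as a constant along the gradient lines of $z$ in the auxiliary metric. Then $(z,\theta)$ maps $N$ minus the two coordinate axes onto the two strips $(-z_0,z_0)\times(0,b_k)$. For $z<0$, the end of each strip is glued to its own beginning. For $z>0$, it is glued to the beginning of the other strip, so that $\theta$ runs over $\mathbb T=\R/b_3\mathbb Z$.

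Near $x_j$, in each quadrant, $\theta$ is a function of $t=2y_1y_2$. On the loops $|t|=|y|^2$ and $|\nabla U|\approx|y|$, so $|d\theta/dt|\approx1$. The Euclidean gradients of $z$ and $t$ are orthogonal and have equal length. It follows that the Jacobian $\mathcal J$ of $(z,\theta)$ satisfies $\mathcal J\approx|\nabla z|^2\approx|\nabla\theta|^2$ on $N$. For $v$ supported in $N$ we thus have
\begin{equation}\label{E:chart}
\cE(u,v)=\int\mathsf a\,(u_z,u_\theta)\cdot(v_z,v_\theta)\,dz\,d\theta,\qquad B(u,v)=-\int\omega\rho\,u\,v_\theta\,dz\,d\theta .
\end{equation}
The matrix $\mathsf a$ is bounded, uniformly elliptic and continuous in the open strips. Our normalization of $\theta$ gives
\[
\mathsf a_{11}(0,\theta)=\beta\rho|\nabla z|^2/\mathcal J=\rho_j\omega_j .
\]
Also, $\ell_j(v)$ is the difference of the means of $v(0,\cdot)$ over $(0,b_1)$ in the first strip and $(0,b_2)$ in the second.

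\begin{lemma}\label{L:ap2}
Uniformly in $\|f\|\leq1$,
\[
\cE(w)\lesssim\delta,\qquad\|\Lambda(w-\widehat w)\|=o(\delta),\qquad\inf_{c\in\R}\|w(0,\cdot)-c\|_{L^2(\mathbb T)}\lesssim\delta .
\]
\end{lemma}

\begin{proof}
Let $n=\cE(w)^{1/2}$. By \eqref{E:w}, $n\lesssim1$ and $|B(w,v)|\lesssim\epsilon\,\cE(v)^{1/2}$ for all $v$.

We first use an argument of H\"ormander \cite{Ho}. The flow $\phi_t$ of $C$ preserves $\pi$. For $|t|\leq1$,
\[
\frac{d}{dt}\,\frac12\|w\circ\phi_t-w\|^2=B(w,w\circ\phi_{-t})=O(\epsilon n).
\]
By the triangle inequality, $\|w\circ\phi_t-w\|^2\lesssim(1+t)^2\epsilon n$ for all $t\geq0$.

Let $\tau(x)$ be the period of the orbit through $x$. Then $\tau\approx T\approx\Lambda$, and
\[
|w-\widehat w|^2\leq\frac1\tau\int_0^\tau|w\circ\phi_t-w|^2dt .
\]
For $L\geq1$, the integral of $\tau^2|w-\widehat w|^2$ over $\{\tau\leq L\}$ is therefore $O(L^4\epsilon n)$. The period diverges only logarithmically at the separatrices. We can thus take $L$ to be a large multiple of $\log(1/\epsilon)$ such that $\|\tau\mathbf 1_{\{\tau>L\}}\|_{L^4}\leq\epsilon$. Since $\|w-\widehat w\|_{L^4}\lesssim1$, we obtain
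\begin{equation}\label{E:bulk}
\|\Lambda(w-\widehat w)\|\lesssim L^2\delta\sqrt n+\epsilon .
\end{equation}

Next let $e\in L^2(\mathbb T)$ have mean zero and norm at most one, and let $\Theta$ be its primitive of mean zero. Take $\psi\in C_c^\infty(1,2)$ with integral one, and test \eqref{E:w} with $v=\psi(z/\delta)\Theta(\theta)/(\omega\rho)$. Here $\omega\rho$ depends only on $z$. We have $\cE(v)\lesssim1/\delta$ and $|R_f(v)|=|\langle r,v\rangle|\lesssim1$. So \eqref{E:chart} gives
\[
\Big|\delta^{-1}\int\psi(z/\delta)e(\theta)w\,dz\,d\theta\Big|\lesssim\delta+\sqrt\delta\,n .
\]
Since $\|w(z,\cdot)-w(0,\cdot)\|_{L^2(\mathbb T)}\lesssim\sqrt z\,n$, taking the supremum over $e$ yields
\begin{equation}\label{E:trace}
\inf_c\|w(0,\cdot)-c\|_{L^2(\mathbb T)}\lesssim\delta+\sqrt\delta\,n .
\end{equation}
The same bound holds for $|\ell_j(w)|$, at every saddle. Hence
\[
n^2=R_f(w)\lesssim L^2\delta\sqrt n+\delta+\sqrt\delta\,n .
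\]
Using $n\lesssim1$ we first get $n^2\lesssim L^2\delta$. Then $L^2\sqrt n\to0$, and so $n^2\lesssim\delta$. The other two claims follow from \eqref{E:bulk} and \eqref{E:trace}.
\end{proof}

Let $\mathcal M$ be the surface obtained from the two strips $\R\times[0,b_k]$, with coordinates $(s,\theta)$, by gluing their ends as above for $s<0$ and for $s>0$ and deleting the four boundary points with $s=0$. For a function $W=(W_1,W_2)$ on $\mathcal M$, let $\overline W_k(s)$ be the mean of $W_k$ in $\theta$, and put $\ell(W)=\overline W_1(0)-\overline W_2(0)$.

\begin{lemma}\label{L:WH}
Let $J\in\R$. Suppose that $W_k\in L^2((0,b_k);H^1(-R,R))$ for every $R$, that $\partial_sW\in L^2(\mathcal M)$, and that
\begin{equation}\label{E:model}
\int_{\mathcal M}(\partial_sW\,\partial_sV-W\,\partial_\theta V)\,ds\,d\theta=J\ell(V),\qquad V\in C_c^\infty(\mathcal M).
\end{equation}
Then $\ell(W)=\lambda_jJ/\bar b$, with $\lambda_j$ as in \eqref{E:lamB}.
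\end{lemma}

\begin{proof}
\emph{Reduction to a half line.} Let $e_1=1$ and $e_2=-1$, and let $\delta_0$ be the Dirac mass at $s=0$. In the $k$th strip,
\[
\partial_\theta W_k=\partial_s^2W_k+e_kJb_k^{-1}\delta_0\in L^2((0,b_k);H^{-1}(\R)).
\]
So $Z_k=W_k-\overline W_k$ belongs to $H^1((0,b_k);H^{-1}(\R))$. As $\partial_sZ_k\in L^2$, it also belongs to $L^2((0,b_k);H^1(\R))$. By the standard embedding for these spaces, $Z_k\in C([0,b_k];L^2(\R))$.

Testing \eqref{E:model} across the seams shows that the traces of $W$ agree there. Consequently there is $\phi\in L^2(\R)$, vanishing for $s<0$, such that
\[
W_k(\cdot,b_k)-W_k(\cdot,0)=e_k\phi .
\]
Moreover, for $s>0$ the sum $W_k(\cdot,0)+W_k(\cdot,b_k)$ does not depend on $k$.

Integrating the equation in $\theta$ gives $b_k\overline W_k''=e_k(\phi-J\delta_0)$. Thus $u=\overline W_1-\overline W_2$ and $Z_k$ satisfy
\begin{equation}\label{E:u}
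\bar b\,u''=\phi-J\delta_0,\qquad\partial_\theta Z_k-\partial_s^2Z_k=e_k\phi/b_k .
\end{equation}
Since $u'\in L^2$, $u$ equals the constant $u(0)=\ell(W)$ for $s<0$.

Write $\cF v(\xi)=\int e^{i\xi s}v(s)\,ds$. The second equation in \eqref{E:u} and the jump condition give
\[
\cF Z_k(\xi,\theta)=e_k\,\cF\phi(\xi)\Big(\frac1{b_k\xi^2}-\frac{e^{-\theta\xi^2}}{1-e^{-b_k\xi^2}}\Big).
\]
The equality of the sums of traces now says that, for $s>0$,
\[
u=\cF^{-1}(\mathsf k\,\cF\phi),\qquad\mathsf k(\xi)=\sum_{k=1}^2\Big(\frac12\coth\frac{b_k\xi^2}2-\frac1{b_k\xi^2}\Big)\in[0,1].
\]

Let $\mathbb H_\pm=\cF L^2(\R_\pm)$. These spaces are stable under multiplication by bounded holomorphic functions on the upper and lower half plane, respectively. We have shown that $u_+=u\mathbf 1_{s>0}$ is in $L^2$ and that $\mathsf k\,\cF\phi=\cF u_++F$ for some $F\in\mathbb H_-$. Since $u''=u_+''-u(0)\delta_0'$, the first equation in \eqref{E:u} reads
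\[
\cF\phi=J+i\bar b\,u(0)\xi-\bar b\,\xi^2\cF u_+ .
\]
Eliminating $\cF u_+$, we arrive at
\begin{equation}\label{E:WH}
P\,\cF\phi=J+i\bar b\,u(0)\xi+\bar b\,\xi^2F,
\end{equation}
where
\[
P(\xi)=1+\bar b\,\xi^2\mathsf k(\xi)=\frac{\mathsf h(b_3\xi^2)}{\mathsf h(b_1\xi^2)\,\mathsf h(b_2\xi^2)},\qquad\mathsf h(x)=\frac{1-e^{-x}}x .
\]

\emph{Factorization.} The function $\Psi=\log\big(P/(1+\bar b\xi^2)\big)$ is smooth and even, vanishes at $0$, and belongs to every Sobolev space $H^m(\R)$. Hence $\Psi=\cF\psi$ with $\psi$ even, $(1+s^2)\psi\in L^1$ and $\int\psi=0$. Put
\[
\Psi_\pm=\cF(\psi\mathbf 1_{\R_\pm}),\qquad P_\pm=\big(1\mp i\bar b^{1/2}\xi\big)e^{\Psi_\pm}.
\]
The functions $\Psi_\pm$ are $C^2$ on $\R$, and bounded and holomorphic in the respective half planes. We have $P=P_+P_-$ and $P_\pm(0)=1$.

Divide \eqref{E:WH} by $P_-$. The left side then lies in $(\xi+i)\mathbb H_+$ and the right side in $(\xi-i)\mathbb H_-$. Their common value is the Fourier transform of an element of $H^{-1}(\R)$ supported at the origin, so it is a constant $c$. Thus
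\[
\xi^{-2}\big(cP_-(\xi)-J-i\bar b\,u(0)\xi\big)=\bar bF\in L^2(\R).
\]
Square integrability at $\xi=0$ forces $c=J$ and $i\bar b\,u(0)=JP_-'(0)$.

It remains to compute $P_-'(0)$. We use $|s|=\frac1\pi\int_\R(1-\cos ts)\,t^{-2}dt$ and $\int_\R t^{-2}\log(1+\bar bt^2)\,dt=2\pi\bar b^{1/2}$, where $\pi$ is now the usual number. They give
\[
-iP_-'(0)=\bar b^{1/2}-\frac12\int_\R|s|\psi(s)\,ds=\bar b^{1/2}+\frac1{2\pi}\int_\R\frac{\Psi(t)}{t^2}\,dt=\frac1\pi\int_0^\infty\frac{\log P(t)}{t^2}\,dt .
\]
An integration by parts and the substitution $x=bt^2$ give
\[
\int_0^\infty\frac{\log\mathsf h(bt^2)}{t^2}\,dt=\sqrt b\int_0^\infty\Big(\frac1{e^x-1}-\frac1x\Big)x^{-1/2}dx=\sqrt b\,\Gamma(1/2)\,\zeta(1/2).
\]
The last step is the case $\sigma=1/2$ of the formula $\Gamma(\sigma)\zeta(\sigma)=\int_0^\infty\big((e^x-1)^{-1}-x^{-1}\big)x^{\sigma-1}dx$, valid for $0<\sigma<1$ \cite[\S2.7]{Ti}. As $\zeta(1/2)<0$, we find $-iP_-'(0)=\lambda_j$.
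\end{proof}

\begin{proof}[Proof of Proposition \ref{P:key} in case {\rm(B)}]
The first assertion is contained in Lemma \ref{L:ap2}. For the second, let $c_\epsilon$ be the mean of $w(0,\cdot)$ over $\mathbb T$, and set
\[
W^\epsilon(s,\theta)=\delta^{-1}\big(w(\delta s,\theta)-c_\epsilon\big),\qquad|s|<z_0/\delta .
\]
By Lemma \ref{L:ap2} and the ellipticity of $\mathsf a$,
\[
\int\big(|\partial_sW^\epsilon|^2+\delta^2|\partial_\theta W^\epsilon|^2\big)\,ds\,d\theta+\int|W^\epsilon(0,\theta)|^2d\theta\lesssim1 .
\]
Along a subsequence, $W^\epsilon_k$ converges weakly in $L^2((0,b_k);H^1(-R,R))$ for every $R$. The limit $W$ satisfies $\partial_sW\in L^2(\mathcal M)$, and $\ell_j(w)/\delta=\ell(W^\epsilon)\to\ell(W)$. Also $\delta\,\partial_\theta W^\epsilon$ is bounded in $L^2$ and tends to zero as a distribution, so it tends to zero weakly in $L^2_{\rm loc}$.

Given $V\in C_c^\infty(\mathcal M)$, test \eqref{E:w} with $v=V(z/\delta,\theta)$. By \eqref{E:chart} and $\epsilon=\delta^2$, the left side is
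\[
\int\mathsf a(\delta s,\theta)(\partial_sW^\epsilon,\delta\partial_\theta W^\epsilon)\cdot(\partial_sV,\delta\partial_\theta V)\,ds\,d\theta-\int\omega\rho\,W^\epsilon\partial_\theta V\,ds\,d\theta .
\]
Both $\mathsf a_{11}(\delta s,\theta)$ and $\omega\rho$ converge boundedly and almost everywhere to $\rho_j\omega_j$. So this expression tends to $\rho_j\omega_j$ times the left side of \eqref{E:model}. By \eqref{E:res}, $R_f(v)\to\bar A_jD\,\ell(V)$. Hence $W$ satisfies \eqref{E:model} with $J=\bar bD$, and Lemma \ref{L:WH} gives $\ell(W)=\lambda_jD$.
\end{proof}

\end{document}
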